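# Confinement Controllability of Damped Double Integrators using a Distant Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of keeping a group of damped double integrators within unit distance of a planar $C^1$ trajectory that starts at the origin, using one repulsive leader that must stay at least that far from it. Elamvazhuthi, Wilson, and Berman used averaging theory to prove that this is possible when the followers' initial states are small and the interaction exponent satisfies $\alpha>1$. We give a short proof that needs neither an averaging theorem nor a stability analysis. The leader pushes from far away, so that its force is almost the same on every follower. The proof applies to every $\alpha>0$, gives an explicit ball of admissible initial states, and yields arbitrarily accurate tracking for followers that start at rest at the origin. As in the original problem, the leader's speed and range and the final time are unrestricted. For $\alpha>1$, a separate short argument recovers the tracking estimates for the original circling leader.

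## I. Introduction

This paper concerns a herding task in which one leader escorts a group of followers along a prescribed route. The followers only react to the leader by moving away from it, and the leader does not measure their states. A single open-loop input must therefore serve the whole group, however large it is.

The formulation that we study is due to Elamvazhuthi, Wilson, and Berman [5], whose main theorem says that the task is feasible for small initial states. Their leader circles the moving target at high frequency. They linearize the averaged dynamics to establish exponential stability, prove an averaging estimate for systems with an additional slow input, and apply it in a moving frame. That estimate rests on a near-identity change of variables and on infinite-horizon perturbation theory [8], [11]. We know of no other proof of their theorem. Ours uses a different leader path, and it requires only the mean value inequality and the solution of a first-order linear equation.

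Control by a repelling agent has also been studied in other models. In [3] and [2], the flock is a set that evolves under first-order dynamics. The agent in [2] switches among finitely many positions, and this step function is then replaced by a Lipschitz path. We use the same device. A distant position also appears in [2], where it serves to turn the agent's influence off. Second-order pursuit models are treated in [6] and [9]. The controllability theorem in [9] concerns one evader, and the simulations there show drivers pushing the herd from behind.

Our construction is also close to that of Dorsz and Glass [4] for point vortices. They prescribe reference curves, solve for control positions that generate the required velocities, and use the fact that a quick relocation of the control has little effect. In [4], and in recent work on singular particle systems [10], the control is placed very near one particle in order to move that particle alone. The distance constraint of [5] excludes this, and we use the opposite limit, in which all particles move together. The remaining ingredient, approximation of a slow curve by a faster curve of constant speed, is the elementary one-dimensional case of convex integration [7], [1].

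## II. Problem Statement

Let $z_l\in\mathbb R^2$ be the position of the leader, and let $z^i,v^i\in\mathbb R^2$ be the position and velocity of follower $i$, for $i=1,\dots,N$. In vector notation, the model of [5] is

$$
\dot z_l=u,\qquad \dot z^i=v^i,\qquad \dot v^i=F(z^i-z_l)-kv^i,\qquad F(x)=\frac{Ax}{\|x\|^{2\alpha}}. \tag{1}
$$

Here $A,k,\alpha>0$, the input is $u$, and $\|\cdot\|$ is the Euclidean norm.

**Definition II.1** ([5])**.** Given $R>0$ and $\gamma:[0,1]\to\mathbb R^2$, system (1) is *$R$-confinement controllable about $\gamma$* if some final time $T>0$ and some input $u:[0,T]\to\mathbb R^2$ produce a solution with

$$
\|z^i(t)-\gamma(t/T)\|<R\le\|z_l(t)-\gamma(t/T)\|
$$

for every follower $i$ and every $t\in[0,T]$.

By a *target trajectory* we mean a $C^1$ map $\gamma:[0,1]\to\mathbb R^2$ with $\gamma(0)=0$. We write

$$
M=\max\|\gamma'\|,\qquad \Gamma(t)=\gamma(t/T),\qquad e^i=z^i-\Gamma .
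$$

Thus $e^i$ is the tracking error, and $\|\dot\Gamma\|\le M/T$.

The statement to be proved is [5, Theorem III.4]: if $z_l(0)=(1,0)$, then there is an $r>0$ such that system (1) is 1-confinement controllable about every target trajectory whenever $\|(z^i(0),v^i(0))\|<r$ for all $i$. The proof in [5] assumes that $\alpha>1$.

Our approach comes from comparing two scales. A leader at a large distance $\rho$ exerts a force of order $\rho^{1-2\alpha}$, but this force varies across the unit disk only by order $\rho^{-2\alpha}$. The group can therefore be carried a long way before its shape changes appreciably. The next section makes this precise.

## III. Far-Field Analysis

We first construct the leader's offset $w=z_l-\Gamma$ from the target. The following lemma, which involves no differential equation, arranges that the impulse delivered up to time $t$ is close to $k\Gamma(t)$, however the follower moves within a given disk.

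**Lemma III.1.** *Let $A,k,\alpha,\epsilon>0$ and $0<b<1$, and let $\gamma$ be a target trajectory. There exist $T>0$ with $M/T\le k\epsilon$ and a $C^1$ path $w:[0,T]\to\mathbb R^2$, with $w(0)=(1,0)$ and $\|w\|\ge1$, such that*

$$
\left\|\frac1k\int_0^tF\big(e(s)-w(s)\big)\,ds-\Gamma(t)\right\|\le3\epsilon \tag{2}
$$

*for all $t\in[0,T]$ and all continuous $e:[0,t]\to\mathbb R^2$ with $\|e\|\le b$.*

*Proof.* We begin by choosing the distance $\rho>1$. Since $DF(x)=A\|x\|^{-2\alpha}\big(I-2\alpha\,xx^{\mathsf T}/\|x\|^2\big)$, the mean value inequality gives

$$
\|F(x+y)-F(x)\|\le\eta:=A(1+2\alpha)(\rho-1)^{-2\alpha}\qquad\text{for }\|x\|=\rho,\ \|y\|\le1. \tag{3}
$$

Set $T=k\epsilon/\eta$ and $c=A\rho^{1-2\alpha}/k$. Both $T$ and

$$
cT=\frac{\epsilon\rho\,(1-1/\rho)^{2\alpha}}{1+2\alpha}
$$

tend to infinity with $\rho$. Fix $\rho$ so large that $M/T\le\min\{c,k\epsilon\}$.

Next we replace $\Gamma$ by a zigzag of speed $c$. Divide $[0,T]$ into intervals of equal length $\tau\le\epsilon/(2c)$. The values of $\Gamma$ at the ends of each interval are at most $c\tau$ apart, so they can be joined by two segments of length $c\tau/2$ each. Traversing these segments at speed $c$ defines a polygonal path $q$ on $[0,T]$ with

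$$
q(0)=0,\qquad \|q-\Gamma\|\le2c\tau\le\epsilon. \tag{4}
$$

Now we place the leader behind the zigzag. The step function $w_0=-(\rho/c)\,\dot q$ takes values on the circle of radius $\rho$, and the choice of $c$ gives $F(-w_0)=k\dot q$. We obtain $w$ by changing $w_0$ on a finite union $E$ of short time intervals. At the start, $w$ runs radially from $(1,0)$ to the circle and then along it to the first value of $w_0$. At each jump of $w_0$, it runs along the circle to the next value. If each move starts and ends at zero speed, then $w$ is $C^1$, and $1\le\|w\|\le\rho$.

Let $K$ be the maximum of $\|F\|$ on the annulus $1-b\le\|x\|\le\rho+1$. Make the moves so quickly that their total duration satisfies $2K|E|\le k\epsilon$. The quantity $\|F(e-w)-k\dot q\|$ is at most $2K$ on $E$, and by (3) it is at most $\eta$ elsewhere. Hence

$$
\int_0^t\|F(e-w)-k\dot q\|\,ds\le2K|E|+\eta T\le2k\epsilon .
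$$

Together with (4), this proves (2). $\square$

The main result follows by integrating the follower dynamics once.

**Theorem III.2.** *Let $A,k,\alpha>0$ and $z_l(0)=(1,0)$. Suppose that*

$$
\|z^i(0)\|+\|v^i(0)\|/k\le a<1,\qquad i=1,\dots,N. \tag{5}
$$

*For every target trajectory $\gamma$ and every $\nu>0$, there exist $T>0$ and a continuous input $u$ for which the solution of (1) is defined on $[0,T]$ and satisfies*

$$
\|z_l(t)-\Gamma(t)\|\ge1,\qquad \|z^i(t)-\Gamma(t)\|<a+\nu
$$

*for all $i$ and $t$. In particular, if*

$$
\|(z^i(0),v^i(0))\|<r:=\frac{k}{\sqrt{1+k^2}}\qquad\text{for all } i,
$$

*then system (1) is 1-confinement controllable about every target trajectory.*

*Proof.* After decreasing $\nu$, we may assume that $b:=a+\nu<1$. Take $T$ and $w$ from Lemma III.1 with $\epsilon=\nu/5$, and apply the input $u=\dot\Gamma+\dot w$. Then $z_l=\Gamma+w$, so the leader keeps the required distance.

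Fix a follower, omit its index, and denote its initial state by $(z_0,v_0)$. Consider any interval $[0,t_1]\subset[0,T]$ on which the solution exists and $\|e\|\le b$. Integrating $\dot v+k\dot z=F(e-w)$ and substituting $z=e+\Gamma$ gives

$$
\dot e+ke=v_0+kz_0+k\theta,\qquad \theta(t)=\frac1k\int_0^tF(e-w)\,ds-\Gamma(t)-\frac{\dot\Gamma(t)}k . \tag{6}
$$

By the lemma, $\|\theta\|\le4\epsilon$. The solution of (6) with $e(0)=z_0$ is

$$
e(t)=z_0+\frac{1-\exp(-kt)}{k}\,v_0+\int_0^tk\exp\big(-k(t-s)\big)\,\theta(s)\,ds .
$$

Therefore $\|e\|\le a+4\epsilon<b$ on $[0,t_1]$, and so $\|e\|$ never reaches $b$. The follower's state stays bounded and its distance from the leader is at least $1-b$, so the solution extends to all of $[0,T]$.

For the last assertion, the Cauchy–Schwarz inequality gives $\|z_0\|+\|v_0\|/k\le\|(z_0,v_0)\|/r<1$ for each follower. Thus (5) holds for some $a<1$, and we take $\nu=1-a$. $\square$

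This completes the proof of [5, Theorem III.4]. The input depends on the followers only through the bound $a$, and not on their number. The case $a=0$ shows that followers starting at rest at the origin can be made to track the target with any prescribed accuracy.

The leader may equally well start at any point of norm at least 1, since only the first move of $w$ changes once $\rho\ge\|z_l(0)\|$. A general radius $R$ reduces to $R=1$ by dividing all lengths by $R$, which replaces $A$ with $AR^{-2\alpha}$.

**Remark III.3.** Lemma III.1 also covers the interacting followers of [5, Remark III.5], now for every $\alpha>0$. Add the term $-\sum_m\mathcal L_{im}(z^m+\kappa v^m)$ to $\dot v^i$, where $\kappa>0$ and $\mathcal L$ is the Laplacian of a fixed undirected graph. Assume (5), use the leader path from the lemma with $b=1/2$, and work on an interval $[0,t_1]$ where every $\|e^i\|\le1/2$. For a unit eigenvector $\phi$ of $\mathcal L$ with eigenvalue $\mu\ge0$, put $\xi=\sum_i\phi_ie^i$.

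If $\mu=0$, the coupling cancels and $\xi$ satisfies the corresponding linear combination of the equations (6). If $\mu>0$, then $\sum_i\phi_i=0$. By (2), the function $h(t)=\sum_i\phi_i\int_0^tF(e^i-w)\,ds$ is then $O(\epsilon)$. With $\zeta=\dot\xi-h$, we have

$$
\dot\xi=\zeta+h,\qquad \dot\zeta=-\mu\xi-(k+\kappa\mu)(\zeta+h),
$$

which is an exponentially stable linear system with input $h$.

In both cases $\xi=O(a+\epsilon)$. Summing over an orthonormal eigenbasis gives $\|e^i\|\le C(a+\epsilon)$, where $C$ depends only on $k$, $\kappa$, and the graph. If $a$ and $\epsilon$ are so small that $C(a+\epsilon)<1/2$, no error ever reaches $1/2$, and the followers are confined.

## IV. Partially Periodic Leader Trajectories

The leader in Section III travels far from the target, as Definition II.1 allows. The leader in [5] stays at distance exactly 1, which may be preferable in a bounded workspace. Although Theorem III.2 does not depend on it, we include a direct proof of the tracking estimates for that leader [5, Lemma III.3]. The velocity correction below is the usual first step of averaging [8], [11], applied only to the two oscillating terms of a Taylor expansion. The function $V$ is a standard Lyapunov function for a damped oscillator.

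**Proposition IV.1.** *Let $A,k>0$ and $\alpha>1$. There are constants $\sigma_0,C>0$, depending only on $A$, $k$, and $\alpha$, with the following property. Let $\gamma$ be a target trajectory, let $\omega,T>0$, and let $z_l(t)=\Gamma(t)+(\cos\omega t,\sin\omega t)$. If*

$$
\sigma:=\|z^i(0)\|+\|v^i(0)\|+\frac1\omega+\frac MT\le\sigma_0,
$$

*then the motion of follower $i$ in system (1) is defined on $[0,T]$ and satisfies $\|e^i\|\le\min\{C\sigma,1/2\}$.*

*Proof.* Omit the index $i$ and identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $j$. Put $n=\exp(j\omega t)$ and $\beta=A(\alpha-1)>0$. All constants below depend only on $A$, $k$, and $\alpha$. For $|e|\le1/2$, the computation in the Appendix gives

$$
F(e-n)=-\beta e-An-A\alpha\,\bar e\,n^2+O(|e|^2). \tag{7}
$$

Define the corrected velocity

$$
p=v+\frac{A}{j\omega}\Big(n+\frac\alpha2\,\bar e\,n^2\Big).
$$

Suppose that $\sigma\le1$ and $|e|,|p|\le1/2$. Then $v=p+O(\sigma)$, and $\dot e=v-\dot\Gamma$ is $O(1)$. The derivative of the correction is $An+A\alpha\bar en^2+O(\sigma)$, which cancels the oscillating terms of (7). Thus

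$$
\dot e=p+O(\sigma),\qquad \dot p=-\beta e-kp+O(\sigma+|e|^2).
$$

Without the error terms, the positive definite form $V=2\beta|e|^2+|p|^2+|p+ke|^2$ would have derivative $-2k(\beta|e|^2+|p|^2)$. Hence there are constants $\lambda,K_1>0$ such that

$$
\dot V\le-2\lambda V+K_1\sqrt V\,(\sigma+V),\qquad V(0)\le K_1\sigma^2 .
$$

Fix $B>\max\{\sqrt{K_1},K_1/\lambda\}$. Choose $\sigma_0\le\min\{1,B^{-2}\}$ so small that $V\le B^2\sigma_0^2$ implies $|e|,|p|\le1/2$. Initially $V<B^2\sigma^2$. At a first time when $V=B^2\sigma^2$, we would have $V\le\sigma$ and therefore

$$
\dot V\le2B\sigma^2(K_1-\lambda B)<0,
$$

which is impossible. So $V<B^2\sigma^2$ throughout, the solution extends to $[0,T]$, and the claim holds with $C=B/\sqrt{2\beta}$. $\square$

For $\alpha>1$, the circling leader therefore confines all followers with $\|z^i(0)\|+\|v^i(0)\|\le\sigma_0/2$ whenever $\omega$ and $T$ are both sufficiently large. For a zero initial state, the tracking error is at most $C(1/\omega+M/T)$.

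## V. Conclusion

We proved the confinement controllability theorem of [5] by using a distant leader to translate the group almost rigidly. The proof extends the theorem from $\alpha>1$ to $\alpha>0$ and gives the radius $r=k/\sqrt{1+k^2}$, which is independent of $A$, $\alpha$, $N$, and the target trajectory. This strategy is designed for a finite horizon and does not draw the followers back toward the target. When $\alpha>1$, the circling leader supplies such a restoring force, namely the term $-\beta e$ in (7). A natural next question is which initial states can be confined when the leader's speed and range are bounded in advance.

## Appendix

We verify (7). Let $e,n\in\mathbb C$ with $|n|=1$ and $|e|\le1/2$. Then $|e-n|^2=1-(e\bar n+\bar en)+|e|^2$, and this quantity lies in $[1/4,9/4]$. Taylor's formula gives, uniformly in $n$,

$$
|e-n|^{-2\alpha}=1+\alpha(e\bar n+\bar en)+O(|e|^2).
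$$

Multiplying by $A(e-n)$ and using $n\bar n=1$, we obtain

$$
F(e-n)=Ae-An-A\alpha e-A\alpha\,\bar e\,n^2+O(|e|^2),
$$

which is (7).
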